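# A Short Proof of the Finite Sample Guarantees for Batch Value-Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Jiang (2019) proved that Fitted Q-Iteration (FQI) and its minimax variant learn at the rate $n^{-1/2}$ under concentratability and completeness, with error bounds that allow the function classes to be misspecified. We give a short, self-contained proof of these bounds. The main observation is that the optimality condition of the minimax algorithm, once rearranged, is an ordinary least-squares comparison with two outputs. Both algorithms are then covered by one elementary tail bound, and no Bellman error has to be estimated. We also prove the accompanying lower bound by a pigeonhole argument, without bandit lower bounds.

## 1 Introduction and Related Work

We study two basic algorithms that approximate $Q^\star$ from a fixed batch of transitions: FQI (Ernst et al., 2005) and the minimax form of Bellman residual minimization (Antos et al., 2008). For finite function classes, the standard guarantees are Theorems 2 and 3 of Chen and Jiang (2019), whose general versions are their Theorems 11 and 17. Proofs of such guarantees have two parts.

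**Error propagation.** A small Bellman residual on the data distribution must be converted into a good policy. This part is deterministic and well understood (Munos, 2003, 2007). For the minimax algorithm, Xie and Jiang (2020) reduced it to a telescoping sum and saved a factor of $1/(1-\gamma)$.

**Residual control.** The algorithm must be shown to achieve a small residual, and most of the work lies here. The usual route for the minimax algorithm is to show that its objective estimates the Bellman error. Chen and Jiang do so by applying Bernstein's inequality to three families of random variables, solving two quadratic inequalities, and substituting the resulting bounds into one another. Xie and Jiang (2020) import this result.

Can the estimation step be skipped? We show that it can. Our results are as follows.

1. We express each algorithm as a comparison of two predictors in squared loss, with one output for FQI and two for the minimax algorithm (Section 3.1).
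2. We derive both general error bounds from a single one-sided inequality for such comparisons (Sections 3.2–3.5). The constants are explicit, and the $n^{-1/4}$ terms of the original bounds do not arise.
3. We prove the lower bound of Chen and Jiang (their Theorem 4) by considering the two least-sampled leaves of a tree (Section 4).

Beyond the Bellman equation, the proofs use only elementary inequalities. Section 5 gives the origin of each ingredient.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, transitions $P$, rewards $R(s,a)\in[0,R_{\max}]$, a discount factor $\gamma\in[0,1)$, and an initial distribution. Put $V_{\max}=R_{\max}/(1-\gamma)$. Policies may be stochastic and non-stationary. We write $\mathbb E_\pi$ for the expectation over the trajectory $s_1,a_1,r_1,s_2,\dots$ of $\pi$. Its return is $v^\pi=\mathbb E_\pi\sum_{h\ge1}\gamma^{h-1}r_h$, and $v^\star$ is the return of an optimal policy $\pi^\star$.

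For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)=\max_a f(s,a)$, let $\pi_f$ be a greedy policy, and let
$$(\mathcal Tf)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}V_f(s').$$
The optimal value function $Q^\star$ takes values in $[0,V_{\max}]$ and satisfies $Q^\star=\mathcal TQ^\star$.

### 2.2 Batch Data and the Two Algorithms

The dataset $D$ contains $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(s,a)$. The learner has finite classes $\mathcal F,\mathcal G$ of functions $\mathcal S\times\mathcal A\to[0,V_{\max}]$. Each $f\in\mathcal F$ attaches to a tuple the label
$$y_f=r+\gamma V_f(s')\in[0,V_{\max}],\qquad\text{for which}\quad \mathbb E[y_f\mid s,a]=(\mathcal Tf)(s,a).$$
Let $\mathcal L_D(g;f)=\frac1n\sum_D(g(s,a)-y_f)^2$. FQI starts from any $f_0\in\mathcal F$ and computes
$$f_k\in\arg\min_{g\in\mathcal F}\mathcal L_D(g;f_{k-1}).$$
The minimax algorithm returns
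$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal G}\ \big[\mathcal L_D(f;f)-\mathcal L_D(g;f)\big].$$
Ties are broken arbitrarily. Whenever we discuss FQI, we take $\mathcal G=\mathcal F$.

**Additional notation.** We write $|\cdot|$ for the Euclidean norm, and $\|g\|=(\mathbb E_\mu|g|^2)^{1/2}$ for scalar or vector-valued $g$. The errors in realizability and completeness are
$$\epsilon_{\mathcal F}=\min_{f\in\mathcal F}\|f-\mathcal Tf\|^2,\qquad \epsilon_{\mathcal F,\mathcal G}=\max_{f\in\mathcal F}\min_{g\in\mathcal G}\|g-\mathcal Tf\|^2 .$$
Fix $f^\circ\in\mathcal F$ attaining $\epsilon_{\mathcal F}$. For each $f\in\mathcal F$, fix $g_f\in\mathcal G$ closest to $\mathcal Tf$ in $\|\cdot\|$. These choices do not depend on $D$.

## 3 Bellman Error Minimization as Pairwise Comparison

### 3.1 The Comparison Behind Each Algorithm

We begin by isolating the only property of each algorithm that the analysis needs.

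**Definition 1 (Comparison).** A *comparison with $d$ outputs* consists of a label $Y$, which is a function of $(s,a,r,s')$, and two predictors $p,q$, which are functions of $(s,a)$. All three take values in $[0,V_{\max}]^d$. Its *regression function* is $m=\mathbb E[Y\mid s,a]$. We say that $p$ *beats* $q$ if
$$\sum_D|p-Y|^2\le\sum_D|q-Y|^2 .$$

**FQI has one output.** By definition of the algorithm,
$$f_k\ \text{ beats }\ g_{f_{k-1}}\ \text{ on the label }\ y_{f_{k-1}}. \tag{1}$$

**The minimax algorithm has two.** Let $\tilde g\in\mathcal G$ attain the inner maximum at $f^\circ$. The objective at $\hat f$ is at most the objective at $f^\circ$, and $g_{\hat f}$ is a candidate in the inner maximum at $\hat f$. Therefore
$$\mathcal L_D(\hat f;\hat f)-\mathcal L_D(g_{\hat f};\hat f)\le \mathcal L_D(f^\circ;f^\circ)-\mathcal L_D(\tilde g;f^\circ).$$
Moving each subtracted loss to the other side gives
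$$\mathcal L_D(\hat f;\hat f)+\mathcal L_D(\tilde g;f^\circ)\le \mathcal L_D(g_{\hat f};\hat f)+\mathcal L_D(f^\circ;f^\circ).$$
In other words,
$$(\hat f,\tilde g)\ \text{ beats }\ (g_{\hat f},f^\circ)\ \text{ on the label }\ (y_{\hat f},y_{f^\circ}). \tag{2}$$

The beaten predictor is close to $(\mathcal T\hat f,\mathcal Tf^\circ)$: completeness controls its first coordinate, and realizability controls its second. It remains to show that whatever beats an accurate predictor is itself accurate. We will need no information about the quality of $\tilde g$.

### 3.2 The Guarantees

The treatment of distribution shift is the same as in Chen and Jiang (2019).

**Definition 2 (Admissibility).** A distribution on $\mathcal S\times\mathcal A$ is *admissible* if it is the law of $(s_h,a_h)$ for some step $h$ and some policy.

**Assumption 1 (Concentratability).** Every admissible $\nu$ satisfies $\nu\le C\mu$ pointwise, where $C<\infty$.

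**Theorem 1 (Error bound for FQI).** *Under Assumption 1, with probability at least $1-\delta$, for all $k\ge0$,*
$$v^\star-v^{\pi_{f_k}}\le\frac{2\sqrt C}{(1-\gamma)^2}\left(\sqrt{\epsilon_{\mathcal F,\mathcal F}}+4V_{\max}\sqrt{\frac{\ln(|\mathcal F|^2/\delta)}{n}}\right)+\frac{2\gamma^kV_{\max}}{1-\gamma}.$$

**Theorem 2 (Error bound for the minimax algorithm).** *Under Assumption 1, with probability at least $1-\delta$,*
$$v^\star-v^{\pi_{\hat f}}\le\frac{2\sqrt C}{1-\gamma}\left(\sqrt{\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G}}+4V_{\max}\sqrt{\frac{2\ln(|\mathcal F||\mathcal G|/\delta)}{n}}\right).$$

These statements imply those of Chen and Jiang term by term.

1. Theorem 1 has exactly the approximation and initialization terms of their Theorem 11. Its $n^{-1/2}$ term has the same order, and it has no $n^{-1/4}$ term.
2. The approximation term of Theorem 2 is at most the term $2\sqrt{2C}\,(\sqrt{\epsilon_{\mathcal F}}+\sqrt{2\epsilon_{\mathcal F,\mathcal G}})/(1-\gamma)^2$ of their Theorem 17. The $n^{-1/2}$ term saves a factor of $1/(1-\gamma)$, as in Xie and Jiang (2020), and again there is no $n^{-1/4}$ term.
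3. If the approximation errors vanish, the loss is at most $\epsilon V_{\max}$ for FQI (as $k\to\infty$) and for the minimax algorithm once, respectively,
$$n\ge\frac{64\,C\ln(|\mathcal F|^2/\delta)}{\epsilon^2(1-\gamma)^4}\qquad\text{and}\qquad n\ge\frac{128\,C\ln(|\mathcal F||\mathcal G|/\delta)}{\epsilon^2(1-\gamma)^2}.$$
This gives their Theorems 2 and 3.

### 3.3 Two Lemmas

The first lemma contains all the probability in the proof. If two predictors are at distances $\alpha>\beta$ from the regression function, their loss difference has mean $(\alpha-\beta)(\alpha+\beta)$ and standard deviation $O(\alpha+\beta)$. The common factor cancels, so only the gap $\alpha-\beta$ matters.

**Lemma 3.** *Fix $N$ comparisons with $d$ outputs, independently of $D$. With probability at least $1-\delta$, each comparison in which $p$ beats $q$ satisfies*
$$\|p-m\|\le\|q-m\|+4V_{\max}\sqrt{\frac{d\ln(N/\delta)}{n}}. \tag{3}$$

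*Proof.* Rescale so that the cube $[0,V_{\max}]^d$ has diameter $V_{\max}\sqrt d=1$. Whether (3) holds does not depend on $D$. Take a comparison that violates it, and put $\alpha=\|p-m\|$ and $\beta=\|q-m\|$. The loss difference on one tuple is
$$Z=|p-Y|^2-|q-Y|^2=\big\langle p-q,\ (p-Y)+(q-Y)\big\rangle,$$
so $|Z|\le1$ and $|Z|\le2|p-q|$. Using $\mathbb E[Y-m\mid s,a]=0$ for the mean and the triangle inequality for the second moment,
$$\mathbb EZ=\alpha^2-\beta^2,\qquad \mathbb EZ^2\le4\|p-q\|^2\le4(\alpha+\beta)^2 .$$
Let $\lambda=\frac{\alpha-\beta}{8(\alpha+\beta)}\in(0,\frac18]$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-\lambda Z}\le1-\lambda(\alpha^2-\beta^2)+4\lambda^2(\alpha+\beta)^2=1-\frac{(\alpha-\beta)^2}{16}.$$
By Markov's inequality and independence,
$$\Pr[p\text{ beats }q]=\Pr\big[e^{-\lambda\sum_DZ}\ge1\big]\le e^{-n(\alpha-\beta)^2/16}\le\delta/N .$$
A union bound over the comparisons that violate (3) finishes the proof. ∎

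The second lemma handles error propagation. It shows that the familiar sup-norm arguments work for the seminorm
$$\|g\|_{\rm ad}=\sup_{\nu\text{ admissible}}\mathbb E_\nu|g| .$$

**Lemma 4.** *For all $f,g:\mathcal S\times\mathcal A\to\mathbb R$:*

(a) $\|g\|_{\rm ad}\le\sqrt C\,\|g\|$ *under Assumption 1;*

(b) $\|\mathcal Tf-\mathcal Tg\|_{\rm ad}\le\gamma\|f-g\|_{\rm ad}$;

(c) $v^\star-v^{\pi_f}\le\frac{2}{1-\gamma}\big(\|g-\mathcal Tg\|_{\rm ad}+\|f-g\|_{\rm ad}\big)$.

*Proof.* Part (a) follows from $(\mathbb E_\nu|g|)^2\le\mathbb E_\nu g^2\le C\,\mathbb E_\mu g^2$.

For the other parts, let $u(s)=\max_a|f(s,a)-g(s,a)|$, so that $|V_f-V_g|\le u$. Following $\pi$ until it reaches $s_h$ and then taking the maximizing action is itself a policy. Hence
$$\mathbb E_\pi u(s_h)\le\|f-g\|_{\rm ad}\qquad\text{for all }\pi\text{ and }h. \tag{4}$$
Part (b) follows because $\mathbb E_\pi|(\mathcal Tf-\mathcal Tg)(s_h,a_h)|\le\gamma\,\mathbb E_\pi u(s_{h+1})$.

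For (c), let $\Delta(s,a)=V_g(s)-g(s,a)\ge0$. For every $\pi$, telescoping gives
$$\begin{aligned}v^\pi-\mathbb EV_g(s_1)&=\sum_{h\ge1}\gamma^{h-1}\,\mathbb E_\pi\big[r_h+\gamma V_g(s_{h+1})-V_g(s_h)\big]\\&=\sum_{h\ge1}\gamma^{h-1}\,\mathbb E_\pi\big[(\mathcal Tg-g-\Delta)(s_h,a_h)\big].\end{aligned}$$
For $\pi=\pi^\star$, each expectation is at most $\|g-\mathcal Tg\|_{\rm ad}$. If $a=\pi_f(s)$, then
$$\Delta(s,a)=(V_g-V_f)(s)+(f-g)(s,a)\le2u(s).$$
So for $\pi=\pi_f$, each expectation is at least $-\|g-\mathcal Tg\|_{\rm ad}-2\|f-g\|_{\rm ad}$ by (4). Subtracting the two series proves (c). ∎

### 3.4 Analysis of FQI

*Proof of Theorem 1.* Apply Lemma 3 with $d=1$ to the comparisons
$$Y=y_f,\qquad p=g,\qquad q=g_f,\qquad (f,g)\in\mathcal F\times\mathcal F .$$
Here $m=\mathcal Tf$ and $\|q-m\|^2\le\epsilon_{\mathcal F,\mathcal F}$. By (1), with probability at least $1-\delta$, for all $k\ge1$,
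$$\|f_k-\mathcal Tf_{k-1}\|\le\xi:=\sqrt{\epsilon_{\mathcal F,\mathcal F}}+4V_{\max}\sqrt{\ln(|\mathcal F|^2/\delta)/n}.$$
Since $Q^\star=\mathcal TQ^\star$, Lemma 4(a) and (b) give
$$\|f_k-Q^\star\|_{\rm ad}\le\sqrt C\,\xi+\gamma\|f_{k-1}-Q^\star\|_{\rm ad}.$$
By induction, $\|f_k-Q^\star\|_{\rm ad}\le\sqrt C\,\xi/(1-\gamma)+\gamma^kV_{\max}$. Now apply Lemma 4(c) with $f=f_k$ and $g=Q^\star$. ∎

### 3.5 Analysis of the Minimax Algorithm

*Proof of Theorem 2.* Apply Lemma 3 with $d=2$ to the comparisons
$$Y=(y_f,y_{f^\circ}),\qquad p=(f,g),\qquad q=(g_f,f^\circ),\qquad (f,g)\in\mathcal F\times\mathcal G .$$
Here $m=(\mathcal Tf,\mathcal Tf^\circ)$, so $\|p-m\|\ge\|f-\mathcal Tf\|$ and $\|q-m\|^2\le\epsilon_{\mathcal F,\mathcal G}+\epsilon_{\mathcal F}$. By (2), $p$ beats $q$ at the index $(\hat f,\tilde g)$. Thus, with probability at least $1-\delta$,
$$\|\hat f-\mathcal T\hat f\|\le\sqrt{\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G}}+4V_{\max}\sqrt{2\ln(|\mathcal F||\mathcal G|/\delta)/n}. \tag{5}$$
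Now apply Lemma 4(c) with $f=g=\hat f$, followed by Lemma 4(a). ∎

## 4 On Concentratability

Theorem 4 of Chen and Jiang (2019) states that, without a bound on $C$, realizability and completeness do not give sample complexity polynomial in $|\mathcal A|$, $\frac1{1-\gamma}$, $\ln|\mathcal F|$, $\ln|\mathcal G|$, $\frac1\epsilon$ and $\frac1\delta$, whatever the data distribution. Their proof reduces batch learning to exploration and cites a lower bound for best-arm identification. We use the same kind of tree and the same recipe for the classes. Since $\mu$ is chosen before the MDP, we can place the reward where $\mu$ is smallest, which removes both the reduction and the citation.

**Theorem 5.** *Let $|\mathcal A|\ge2$, let $H\ge2$ be an integer, and let $\gamma=1-1/H$ and $R_{\max}=1$. There are a family $\mathcal M$ of MDPs that differ only in their rewards, and classes $\mathcal F,\mathcal G$, such that:*

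1. *$\ln|\mathcal F|\le H\ln|\mathcal A|$ and $\ln|\mathcal G|\le2H\ln|\mathcal A|$.*
2. *$Q^\star_M\in\mathcal F$ and $\mathcal T_Mf\in\mathcal G$ for all $M\in\mathcal M$ and $f\in\mathcal F$.*
3. *For every $\mu$, a possibly randomized batch algorithm that achieves $v^\star-v^\pi\le1/6$ with probability at least $1-\delta$ on every $M\in\mathcal M$ requires $n\ge\frac14|\mathcal A|^H\ln\frac1{2\delta}$.*

Take $|\mathcal A|=2$ and $\delta=1/4$. All the listed parameters are then $O(H)$, whether or not accuracy is measured in units of $V_{\max}=H$, while $n=\Omega(2^H)$. Their theorem follows.

*Proof.* The states are the action sequences of length less than $H$, together with an absorbing state. The process starts at the empty sequence and appends each action, except that the $H$-th action leads to the absorbing state. Identify a *leaf* $w\in\mathcal A^H$ with the state-action pair that completes it. In the MDP $M_w$, the leaf $w$ pays $1$ and all other pairs pay $0$. Let $\mathcal M=\{M_w\}_w$. The classes
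$$\mathcal F=\{Q^\star_M:M\in\mathcal M\},\qquad\mathcal G=\{\mathcal T_Mf:M\in\mathcal M,\ f\in\mathcal F\}$$
have the first two properties.

In $M_w$ we have $v^\star-v^\pi=\gamma^{H-1}\Pr_\pi[\text{miss }w]$, and $\gamma^{H-1}>1/e>1/3$. A successful policy therefore reaches $w$ with probability greater than $1/2$. In particular, no policy succeeds in two members of $\mathcal M$.

Let $w,w'$ be the two leaves of least $\mu$-mass. Their total mass is $\rho\le2|\mathcal A|^{-H}\le1/2$. Run the algorithm on $M_w$ and $M_{w'}$ with the same sampled state-action pairs and the same internal randomness. With probability $(1-\rho)^n$ neither leaf is sampled. The two runs then return the same policy, and at least one fails. Hence
$$2\delta\ge(1-\rho)^n\ge e^{-2\rho n}\ge\exp\big(-4n|\mathcal A|^{-H}\big),$$
which is the third property. ∎

The original proof uses Bernoulli rewards and also exhibits a factor of $1/\epsilon^2$, which is not part of its theorem statement. Appendix A recovers this factor from the same two leaves.

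## 5 Discussions and Related Work

The upper bounds rest on the rearrangement (2), which we have not found in earlier work. It replaces the separate analysis of the inner regression (Lemma 18 of Chen and Jiang), the two further deviation bounds for the outer objective, and the algebra that combines them. The remaining ingredients have close precedents.

**Comparing two predictors.** Analyzing an estimator through pairwise tests goes back to Le Cam (1973) and Birgé (1983). Bounding the variance of a squared-loss difference by the distance between the predictors is standard, and Chen and Jiang use it too. The closest argument to Lemma 3 that we know is in Li, Han and Jun (2026, Appendix C.1), for scalar misspecified regression. They also factor the difference of squared distances, but use Bernstein's inequality and then solve a quadratic inequality. Fixing the pair first, and choosing $\lambda$ for that pair, avoids the quadratic. Direct exponential-moment bounds on excess loss are also well established (Zhang, 2006; see Dann et al., 2021, in RL). We claim no novelty for the scalar conclusion of Lemma 3.

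**Propagating the error.** Lemma 4 condenses known arguments. Parts (a) and (b) are a seminorm form of the worst-case-distribution argument of Chen and Jiang, which descends from Munos (2003, 2007). Part (c) with $g=Q^\star$ is the greedy-policy bound of Singh and Yee (1994), obtained through the performance difference identity of Kakade and Langford (2002). With $g=f$ it is the telescoping bound of Xie and Jiang (2020), to whom the linear horizon dependence in Theorem 2 is due. Inequality (5) does not use Assumption 1, so it can also be combined with their finer coverage coefficient.

**The hard instances.** Chen and Jiang take the tree from Krishnamurthy et al. (2016). Hiding one rewarding leaf in a tree is older (Kearns et al., 2002), and comparing two instances is Le Cam's two-point method. Our argument covers batch algorithms, as the theorem requires. It does not reprove the bound for adaptive exploration that the original proof cites along the way.

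**Other analyses.** Duan et al. (2021) treat infinite classes through local Rademacher complexities, and also obtain leading constant one on the approximation errors. Zanette (2023) weakens completeness for policy evaluation by localization. Jiang and Xie (2025) survey the area. We have kept to the finite classes of the original theorems.

## Appendix A. The Lower Bound with Noisy Rewards

Fix $\tau\in(0,1/2]$. Modify $M_w$ so that the leaf $w$ pays $\mathrm{Ber}(1/2+\tau)$ and every other leaf pays $\mathrm{Ber}(1/2)$. Define $\mathcal F$ and $\mathcal G$ as before, using mean rewards.

**Proposition 6.** *For every $\mu$, achieving $v^\star-v^\pi\le\tau/6$ with probability at least $1-\delta$ on every member of this family requires*
$$n\ge\frac{|\mathcal A|^H}{16\tau^2}\ln\frac1{4\delta}.$$

*Proof.* Now $v^\star-v^\pi=\tau\gamma^{H-1}\Pr_\pi[\text{miss }w]$, so again no policy succeeds in two members. Take $w,w',\rho$ as in the proof of Theorem 5, and let $\mathbb P,\mathbb P'$ be the two laws of $D$. For each fixed dataset, the two conditional failure probabilities sum to at least one. This gives the first inequality below, and Cauchy–Schwarz gives the second:
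$$2\delta\ge\sum_D\min\{\mathbb P(D),\mathbb P'(D)\}\ge\frac12\Big(\sum_D\sqrt{\mathbb P(D)\mathbb P'(D)}\Big)^2=\frac12(1-\rho+\rho b)^{2n}.$$
Here the sums run over all datasets, the equality uses independence, and $b=\frac12(\sqrt{1+2\tau}+\sqrt{1-2\tau})\le1$. We have
$$b\ge b^2=\tfrac12\big(1+\sqrt{1-4\tau^2}\big)\ge1-2\tau^2 .$$
Since $2\rho\tau^2\le1/4$, it follows that
$$4\delta\ge(1-2\rho\tau^2)^{2n}\ge e^{-8\rho\tau^2n}\ge\exp\big(-16\tau^2n|\mathcal A|^{-H}\big).$$
Taking logarithms proves the claim. ∎
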